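# A spatio-temporal sampling theorem for Granger causality

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional MRI records neural activity after hemodynamic filtering, down-sampling and the addition of noise. We determine how much time variation is needed to undo all three. Let $d\ge2$ regions follow a piecewise constant autoregressive model of given order with $m\ge2$ change-points, and let one scan be taken every $R$ neural time steps. The regional responses and the noise spectrum are unknown but constant over time. We take generic neural parameters, including innovation covariances, on any connectivity graph. The true responses must satisfy an independence condition that holds for almost every double-gamma model. We prove that the spectra of the time windows identify the neural model from every frequency band, up to regional gains and an alternating sign, if and only if

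$$md^2>R(2d-1).$$

Above this threshold, the neural Granger causalities are determined exactly. Under Gaussian innovations, ergodic noise and compact parameter bounds, they can be estimated consistently from one recording. At or below the threshold, if the noise has a white component, every nearby neural model fits the same spectra with suitable two-sided responses and noise, on any closed band avoiding finitely many frequencies. In particular, two change-points suffice exactly when $d\ge R$.

## Introduction

Granger causality measures how much the past of one time series improves the prediction of another (Granger, 1969). In functional MRI (fMRI), the series of interest are never observed. Each region's activity is convolved with its own hemodynamic response function (HRF), sampled far more slowly than neurons interact, and mixed with physiological noise.

Luo et al. (2013) defined average, cumulative and voxel-level Granger causalities for a time-varying multivariate autoregressive (TV-MVAR) model with a set of change-points. They argued that finer temporal and spatial detail preserves more causal information. However, their simulations failed once an opposing HRF delay exceeded about 100 ms. Their correction required this delay to be known and to be a multiple of the sampling period, and they left unknown regional HRFs to future work.

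The effects of the measurement process have been studied extensively. Minimum-phase filtering creates no spurious causality, and common HRF models are minimum-phase over a range of plausible parameters (Solo, 2016; Novelli et al., 2023). Down-sampling has no such invariance (Seth et al., 2013), and Solo (2016) concluded that Granger analysis of fMRI cannot discern neuronal driving relationships. Aliasing obstructs identification even without filters or noise (Phillips, 1973).

Positive results use additional information. Anderson et al. (2016) proved generic identifiability when some components are observed at the fast rate and the aggregation scheme is known. Gong et al. (2015) and Tank et al. (2019) used non-Gaussian innovations with unfiltered observations. Balsells-Rodas et al. (2026) treated switching latent models with instantaneous observation maps. Changes of regime have also served as a source of identification in econometrics (Rigobon, 2003), blind source separation (Parra and Spence, 2000) and causal discovery (Rothenhäusler et al., 2015). Roebroeck et al. (2005) proposed comparing experimental conditions to guard against hemodynamic confounding. These results do not say when regime changes overcome unknown filtering, noise and down-sampling together.

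This paper addresses two questions.

(1) How many change-points and regions are needed to identify neural Granger causality at a given scanning rate, without a parametric model for the HRFs or the noise?

(2) When there are enough, can it be estimated from a single recording?

For $m\ge2$ change-points, $d\ge2$ regions and down-sampling factor $R$, the answer to the first question is the exact threshold

$$md^2>R(2d-1). \tag{1}$$

It holds for a given model order, generic neural parameters and true HRFs satisfying the independence condition defined below. The answer to the second question is yes, under the sampling assumptions of Theorem E1.

Inequality (1) compares equations with unknowns. At each frequency, the differences between the window spectra supply $md^2$ real numbers. Each of the $R$ aliased frequencies brings $2d-1$ unknown hemodynamic gains and relative phases. Such a count proves nothing by itself, since the equations may be dependent and may have distant solutions. We show that one surplus equation per frequency forces global uniqueness.

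## Materials and Methods

### *TV-MVAR Model Observed through fMRI*

The $m$ change-points define windows $k=0,\dots,m$. In window $k$, the neural signal $X_t\in\mathbb R^d$ satisfies

$$X_t=\sum_{\ell=1}^pA_{k,\ell}X_{t-\ell}+\varepsilon_t,$$

where $\varepsilon_t$ is white with positive definite covariance $\Sigma_k$. Each $A_k(z)=I-\sum_\ell A_{k,\ell}z^\ell$ is invertible for $|z|\le1$. Write $\theta=(A_k,\Sigma_k)_{k=0}^m$. The recorded signal is

$$Y_{n,i}=\sum_{t\in\mathbb Z}h_i(t)X_{nR-t,i}+\eta_{n,i}.$$

The responses $h_i$ are real and absolutely summable. The noise $\eta$ is centred, stationary and independent of $X$, with an arbitrary matrix spectral measure $\nu$. It may be correlated across regions and may contain pure oscillations.

Put $H_i(z)=\sum_th_i(t)z^t$, $H=\operatorname{diag}(H_i)$ and

$$f_k(z)=A_k(z)^{-1}\Sigma_kA_k(1/z)^{-\top}.$$

The *window spectrum* is the spectral measure of $Y$ when the parameters of window $k$ are held fixed. It equals $S_k(\omega)\,d\omega/2\pi+\nu(d\omega)$, where

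$$S_k(\omega)=\frac1R\sum_{w^R=e^{-\mathrm i\omega}}H(w)f_k(w)H(1/w). \tag{2}$$

A *band* is a closed interval of positive length in $(0,\pi)$. Two models *agree on a band* if their window spectra coincide there for every $k$.

### *Granger Causality and Equivalent Models*

In window $k$, let $\sigma_k^2$ and $\tilde\sigma_k^2$ be the stationary one-step linear prediction error variances of $X_i$ with and without the past of $X_j$. Any fixed conditioning set and any number of lags may be used. If window $k$ occupies a fraction $\lambda_k$ of the recording, the average and cumulative Granger causalities are

$$F^{(a)}_{j\to i}=\sum_k\lambda_k\log\frac{\tilde\sigma_k^2}{\sigma_k^2},\qquad F^{(c)}_{j\to i}=\log\frac{\sum_k\lambda_k\tilde\sigma_k^2}{\sum_k\lambda_k\sigma_k^2}.$$

Averaging over pairs of voxels gives the spatio-temporal index of Luo et al. (2013).

Call $\theta'$ *equivalent* to $\theta$ if, for one invertible real diagonal matrix $C$ and one sign $\epsilon$ with $\epsilon^R=1$,

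$$A'_{k,\ell}=\epsilon^\ell CA_{k,\ell}C^{-1},\qquad \Sigma'_k=C\Sigma_kC\qquad\text{for all }k,\ell.$$

This is the substitution $X_t\mapsto\epsilon^tCX_t$, which unknown responses can always absorb. It leaves all the Granger causalities above unchanged.

### *Generic Networks and Admissible Responses*

A *pattern* specifies which coefficients $(A_{k,\ell})_{ij}$ are forced to be zero. It is arbitrary, and may differ between windows, except that the diagonal coefficients at lags $1$ and $p$ remain free. The covariances $\Sigma_k$ are also free. A statement holds for *generic* $\theta$ on a pattern if it holds outside the zero set of a nonzero polynomial in the free parameters. Thus every directed graph is covered, including the empty one. Competing models need not respect the pattern.

Let $\zeta=e^{2\pi\mathrm i/R}$. The responses are *admissible* if they decay exponentially and the functions

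$$z,\qquad H_i(\zeta^rz),\qquad H_i(\zeta^{-r}z^{-1})\qquad(1\le i\le d,\ 0\le r<R) \tag{3}$$

satisfy no nonzero polynomial relation on the unit circle. This holds for almost every choice of regional double-gamma responses, with arbitrary onsets on the neural time grid (Appendix D). Only the true responses need be admissible.

### *Estimation from a Single Recording*

Suppose there are $T$ scans, with change-points at neural times $\lfloor\tau_kTR\rfloor$ for unknown $0<\tau_1<\dots<\tau_m<1$. For $0\le s\le1$ and $\ell\ge0$, define

$$J_T(s,\ell)=\frac1T\sum_{1\le n\le\min(sT,\,T-\ell)}Y_{n+\ell}Y_n^\top.$$

For a candidate $(\tau',\theta',h',\nu')$, let $J'(s,\ell)$ be the integral over $[0,s]$ of its piecewise constant lag-$\ell$ window covariance. The estimator minimizes

$$\sum_{\ell\ge0}2^{-\ell}\min\Big\{1,\ \sup_s\|J_T(s,\ell)-J'(s,\ell)\|\Big\} \tag{4}$$

over a compact set of candidates. This set allows all $0\le\tau'_1\le\dots\le\tau'_m\le1$ and restricts $\theta'$ to a compact set. It also bounds $|h'_i(t)|$ by a summable envelope and bounds the total noise variance.

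## Results

### *Identification above the Threshold*

Let $m,d\ge2$, let $\theta$ be generic on any pattern, and let $h$ be admissible. If (1) holds, every model of order at most $p$ with the same $m$ and $R$ that agrees with the true model on a band is equivalent to it (Theorem B2). The band may be arbitrarily narrow, and the competing responses and noise are unrestricted.

The same theorem shows that $R$ is the smallest down-sampling factor compatible with the window spectra. Table 1 gives numerical values of the threshold.

**Table 1.** Smallest $m\ge2$ satisfying (1), for a neural time step of 10 ms.

| Regions | Scan every 0.5 s | Every 1 s | Every 2 s |
|---|---|---|---|
| 2 | 38 | 76 | 151 |
| 10 | 10 | 20 | 39 |
| 90 | 2 | 3 | 5 |
| 1024 | 2 | 2 | 2 |

### *Loss of Causal Information at and below the Threshold*

Keep the same assumptions, but suppose that (1) fails and that the noise has a white component. On any band avoiding a finite set of frequencies, every sufficiently nearby neural model fits exactly after a change of responses and noise (Theorem C1). An uncoupled network is then compatible with every directed graph, with suitably weak couplings.

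### *Consistency*

Above the threshold, with Gaussian innovations and second-order ergodic noise, estimator (4) recovers the change-points and the neural Granger causalities as $T\to\infty$, provided its candidate set contains the true model (Theorem E1).

## Discussion

### *Trade-off between Space and Time*

Condition (1) is approximately $md>2R$, so regions and change-points substitute for each other and for scanning speed. Regions with different HRFs see different combinations of the aliased frequencies. This resembles generalized sampling through several filters (Papoulis, 1977), although here the filters are unknown and act on different signals.

### *Role of the Assumptions*

Some condition on the true responses is needed. Take point sampling, $p=1$ and even $R$, and let $A$ be a small transition matrix with distinct real eigenvalues and stationary covariance $\Gamma$. Reversing one eigenvalue gives $A'$ with $A'^R=A^R$. The choice $\Sigma'=\Gamma-A'\Gamma A'^\top$ then gives the same sampled covariances.

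Some condition on the neural parameters is also needed. Suppose a one-way coupling between two regions with independent innovations only changes sign. The spectra have fixed diagonal entries $f_{11},f_{22}$ and off-diagonal entry $\pm c$. Exchanging the regions and applying the filters $g=(f_{11}/f_{22})^{1/2}$ and $\bar c/(cg)$ reproduces them with the direction reversed.

An order bound is unavoidable, since a pure delay can be moved from an HRF into a neural model of higher order.

Finally, (1) is not sufficient when $m=1$. For $d=2$, $R=p=1$ and no coupling, $f_1-f_0$ equals $A_0(z)\Sigma_1A_0(1/z)-A_1(z)\Sigma_0A_1(1/z)$ up to diagonal filters. This matrix has seven free coefficients, against ten parameters and two gains.

### *Limitations*

No convergence rate is proved. Real HRFs strongly attenuate high frequencies, so the recordings required may be very long. The negative result concerns window spectra with unrestricted responses. It does not exclude identification from a correct parametric HRF model or from the transients at change-points.

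## Conclusions

For generic TV-MVAR models of given order, with at least two change-points and admissible responses, inequality (1) decides whether neural Granger causality is identifiable from every frequency band. Enough change-points or enough regions remove the ambiguity caused by hemodynamics, stationary noise and slow sampling.

## Appendix A: The aliasing map and its rank

Let $\Phi_{ij}(z)=\big((f_k-f_0)_{ij}(z)\big)_{k=1}^m\in\mathbb C^m$ and $z_r=\zeta^rz$. For $u,v\in\mathbb C^{R\times d}$, define

$$G_{r,ij}=u_{ri}v_{rj}\Phi_{ij}(z_r),\qquad \Psi(z,u,v)=\sum_{r=0}^{R-1}G_r\in\mathbb C^{md^2}.$$

The noise cancels from differences of window spectra. By (2), the observable array $\Delta(\omega)=R\,(S_k(\omega)-S_0(\omega))_{k=1}^m$ satisfies

$$\Delta(\omega)=\Psi(z,u,v)\quad\text{at}\quad z=e^{-\mathrm i\omega/R},\ \ u_{ri}=H_i(z_r),\ \ v_{rj}=H_j(1/z_r). \tag{A1}$$

Fix $z$ and suppose that $u,v$ have no zero entries. In the coordinates $(\log u,\log v)$,

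$$d\Psi(a,b)_{ij}=\sum_r(a_{ri}+b_{rj})G_{r,ij}.$$

Let $W$ be the image of $d\Psi$. The *trivial directions* $a_{ri}=c_r$, $b_{rj}=-c_r$ lie in the kernel, so $\dim W\le R(2d-1)$.

For $y=(y_{ij})$ with $y_{ij}\in\mathbb C^m$, let $\Omega_r(y)$ be the $d\times d$ matrix with entries $y_{ij}^\top G_{r,ij}$. With respect to the bilinear pairing, $y\in W^\perp$ exactly when every $\Omega_r(y)$ has zero row and column sums. For such $y$,

$$y\cdot d^2\Psi\big((a,b),(\tilde a,\tilde b)\big)=\sum_r\big(a_r^\top\Omega_r(y)\tilde b_r+\tilde a_r^\top\Omega_r(y)b_r\big). \tag{A2}$$

Call $(\theta,z,u,v)$ *rigid* if $\dim W=R(2d-1)$ and, for each $r$, some $y\in W^\perp$ has $\operatorname{rank}\Omega_r(y)=d-1$. Call it *full* if $\dim W=md^2$.

We allow complex $\theta$, with symmetric $\Sigma_k$ and no stability requirement. Both conditions are Zariski open. Indeed, the ranks involved are the largest possible, and $W^\perp$ has a basis of regular functions wherever a given minor of the largest possible order is nonzero.

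Rigidity is modelled on the Hessian criterion for tensor decompositions (Chiantini et al., 2014) and on stress matrices (Connelly, 2005). The next proof adapts the tropical method of Draisma (2008).

**Lemma A1.** *Let $m,d\ge2$. Among the complex uncoupled models $A_k(z)=\operatorname{diag}(1-\gamma_{k,i}z)$, there is a rigid point if (1) holds and a full point otherwise.*

*Proof.* Finitely many nonempty Zariski-open subsets of an affine space intersect. We may therefore allow singular $\Sigma_k$ and treat the condition on $\Omega_r$ for one $r$ at a time.

Fix $z\ne0$ with $z^{2R}\ne1$. We use only that the points $z_r$ are distinct and nonzero, with $z_rz_s\ne1$ for all $r,s$. We work with a finite set of *labels* carrying such points, and match labels to aliases at the end.

Regard a cell $(i,j)$ as an edge joining row vertex $i$ to column vertex $j$. The forms $a_i+b_j$ over a set of cells have rank $2d-1$ if the set is connected and spanning. They are independent if it is a forest.

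*Step 1: a packing of spanning trees.* Let $q=\lfloor m/2\rfloor\ge1$. The $2d$ cells $(i,i)$ and $(i,i+1)$, with indices modulo $d$, form a cycle $\mathcal C$ through all vertices. Each label receives a *base set* of cells and a disjoint *extra set* contained in $\mathcal C$. Both are empty unless specified.

The *cross* with centre $(i,j)$ consists of row $i$ and column $j$. It is a spanning tree. As base sets, take $\lceil q/2\rceil$ crosses at each centre $(i,i)$ and $\lfloor q/2\rfloor$ at each centre $(i,i+1)$. The number of crosses containing a cell is $2q$ minus the number centred there.

If $m$ is odd, add $\lceil d/2\rceil$ new labels, and let $\rho(i)$ denote the $\lceil i/2\rceil$-th of them. Put

$$\pi(i,j)=\begin{cases}\rho(i),&i\equiv j\pmod 2,\\ \rho(j),&\text{otherwise.}\end{cases}$$

Below, $e$ ranges over the odd integers with $1\le e<d$. The base set of $\rho(e)$ consists of the cells with $\pi=\rho(e)$, except $(e,e+1)$. These $2d-1$ cells join row $e$ to the odd columns, column $e$ to the even rows, row $e+1$ to the even columns, and column $e+1$ to the remaining odd rows. They form a spanning tree.

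If $d$ is also odd, the base set of $\rho(d)$ consists of the $d$ cells with $\pi=\rho(d)$. They join row $d$ to the odd columns and column $d$ to the even rows. Its extra set consists of all $(e,e)$ and $(e,e+1)$, which completes a spanning tree.

We now have $B=\lceil md/2\rceil$ spanning trees. Every cell outside $\mathcal C$ lies in exactly $m$ base sets. A cell $c\in\mathcal C$ lies in $m-\kappa_c$ trees, where the vacancies $\kappa_c$ are as follows.

- For even $m$, they are $\lceil q/2\rceil$ on diagonal cells and $\lfloor q/2\rfloor$ on the other cells.
- For odd $m$ and even $d$, add one to these values at each $(e,e+1)$.
- For odd $m$ and odd $d$, instead subtract one at each $(e,e)$.

In every case the vacancies are nonnegative and differ by at most one. Their sum $K=md^2-B(2d-1)$ is positive. Define $n\ge0$ by

$$n(2d-1)<K\le(n+1)(2d-1).$$

Then (1) is equivalent to $R\le B+n$. Moreover,

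$$\kappa_c\le n+1,\qquad \sum_c(n-\kappa_c)_+\le(n-1)_+,\qquad \sum_c(n+1-\kappa_c)\ge n+1. \tag{A3}$$

The first and third inequalities follow from the upper bound on $K$. For the second, if some $\kappa_c<n$, then all $\kappa_c\le n$, and the sum equals $2dn-K<n$.

*Step 2: completing the packing.* First suppose (1) fails. By (A3), there are integers $o_c$ with sum $n$ and $(n-\kappa_c)_+\le o_c\le n+1-\kappa_c$. Add $n$ labels whose extra sets are $\mathcal C$ with one cell omitted, omitting $c$ exactly $o_c$ times. Each remaining vacancy is zero or one, and they total at most $2d-1$. The vacant cells therefore form a forest. Add one *filler* label, which will occupy them.

Now suppose (1) holds. We make one *special* label support a matrix of rank $d-1$ with zero row and column sums.

- If $n\ge1$, add $n$ labels whose extra sets are $\mathcal C$ with at most one cell omitted, omitting $c$ exactly $(n-\kappa_c)_+$ times. By (A3), one label receives all of $\mathcal C$. It supports the identity minus a cyclic permutation matrix.
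- If $n=0$ and $md$ is even, give a cross centred at $(1,1)$ the other diagonal cells as its extra set. It supports the Laplacian of a star on $d$ vertices.
- If $n=0$ and $md$ is odd, add all $(e+1,e+1)$ to the extra set of $\rho(d)$. Put alternating signs on $(d,e),(e,e),(e,e+1),(e+1,e+1),(e+1,d),(d,d)$, and sum over $e$. Row and column sums vanish. Deleting row and column $d$ leaves a block diagonal matrix with invertible triangular $2\times2$ blocks.

No cell is used more than $m$ times, and $B+n$ labels are connected and spanning. Add $m$ filler labels.

*Step 3: scores.* No extra set is one of the two perfect matchings of $\mathcal C$. The values of $\alpha_i+\beta_j$ on $\mathcal C$ are arbitrary, subject only to having equal sums on these two matchings. Hence each non-filler label has a function of this form that is at least $1$ on its extra set and at most $-1$ on the rest of $\mathcal C$. Give the fillers distinct constant functions with values in $(-1,1)$.

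For a large constant $M$, add the following terms to these functions:

- $M(\mathbf 1_{i=i_0}+\mathbf 1_{j=j_0})$ for a cross centred at $(i_0,j_0)$;
- $M(2\cdot\mathbf 1_{\pi(i,j)=\rho(e)}-\mathbf 1_{i=e}-\mathbf 1_{j=e+1})$ for $\rho(e)$;
- $2M\cdot\mathbf 1_{\pi(i,j)=\rho(d)}$ for $\rho(d)$, when $md$ is odd.

Each added term is at least $M$ on the base set, zero on the extra set, and nonpositive elsewhere. The resulting scores have the form

$$s_r(i,j)=\alpha_{ri}+\beta_{rj}+2M\cdot\mathbf 1_{r=\pi(i,j)},$$

with the last term absent for even $m$. In every cell, a unique set of $m$ labels has the highest scores. These *winners* are the labels containing the cell, together with fillers for any remaining vacancies.

*Step 4: realizing the scores.* Let $t\to\infty$ and put $u_{ri}=t^{\alpha_{ri}}$, $v_{rj}=t^{\beta_{rj}}$. In an uncoupled model,

$$(f_k)_{ij}=(\Sigma_k)_{ij}\,\varphi_{k,ij},\qquad \varphi_{k,ij}(z)=\frac1{(1-\gamma_{k,i}z)(1-\gamma_{k,j}/z)}.$$

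For $1\le k\le2q$, let all entries of $\Sigma_k$ equal one, and fix generic $\gamma_{k,i}$. For any label $s$, the vector $(\varphi_{k,ij}(z_r))_r$ approaches the $s$-th coordinate direction as $\gamma_{k,i}\to1/z_s$. This includes $i=j$, because $z_rz_s\ne1$. Thus all maximal minors of these $2q$ vectors are generically nonzero. The same holds, on any set of $2q+1$ labels, after adjoining a fixed vector with nonzero entries.

For even $m$, set $\Sigma_0=0$. For odd $m$, let $(\Sigma_m)_{ij}$ be one when $i,j$ have equal parity and zero otherwise, and set

$$(\Sigma_0)_{ij}=1-(\Sigma_m)_{ij},\qquad \gamma_{m,i}=\frac{1-t^{-2M}}{z_{\rho(i)}},\qquad \gamma_{0,j}=(1-t^{-2M})z_{\rho(j)}.$$

After constant invertible row operations, $\Phi_{ij}$ then consists of $\varphi_{1,ij},\dots,\varphi_{2q,ij}$ and one further function. That function is $\varphi_{m,ij}$ for equal parity and $\varphi_{0,ij}$ otherwise. It has exact order $t^{2M}$ at $z_{\pi(i,j)}$, and a finite nonzero limit at every other $z_r$.

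For either parity of $m$, the determinant of the columns $G_{r,ij}$ indexed by an $m$-set $L$ therefore has exact order $t^{\sum_{r\in L}s_r(i,j)}$. In each cell, multiply the rows of $d\Psi$ by the inverse of the winners' submatrix. By Cramer's rule, the rows converge to

$$a_{ri}+b_{rj},\qquad r\text{ a winner at }(i,j).$$

If (1) fails, there are $B+n+1\le R$ labels, and each wins on a forest. Identify them with some of the aliases. The limiting rows are independent, so the point is full for large $t$.

If (1) holds, identify the aliases with $R$ connected spanning labels, the prescribed alias being the special one. Delete the columns of all other labels. The limiting matrix has rank $R(2d-1)$, which is the largest possible. The rank is therefore the same for large $t$, and the left kernels converge. The matrix from Step 2 defines a vector in the limiting left kernel. Nearby left-kernel vectors have $\Omega_r$ close to that matrix, hence of rank $d-1$. ∎

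## Appendix B: Identification above the threshold

Regard $M_k(z)=z^pf_k(z)^{-1}$ as a matrix of binary forms of degree $2p$ on the projective line $\mathbb P^1$. Put $w_k=M_k^{-1}$. For $k\in\{0,1,2\}$, let $l<n$ be the other two indices, and define the forms

$$P_k=\det M_k,\qquad Q_k=\det(M_l-M_n),\qquad N_k=P_lP_n(w_l-w_n).$$

Let $Z_k\subset\mathbb P^1$ be the zero set of $P_kQ_k$. Call $\theta$ *regular* if:

(a) some $(\theta,z,u,v)$ is rigid;

(b) $Z_0,Z_1,Z_2$ are pairwise disjoint;

(c) no entry of $N_k$ vanishes at a point of $Z_k$;

(d) for each $(i,j)$, the forms $N_{0,ij},N_{1,ij},N_{2,ij}$ have no common zero;

(e) the Laurent polynomial $1/\det f_0$ has a nonzero coefficient of $z$, and $f_0,\dots,f_m$ are distinct.

**Lemma B1.** *If $m,d\ge2$ and (1) holds, generic $\theta$ on every pattern is regular.*

*Proof.* The conditions are finitely many Zariski-open conditions on the irreducible space of complex parameters with invertible symmetric $\Sigma_k$. It suffices to satisfy each separately by an uncoupled model using only lag $1$ or only lag $p$.

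Lemma A1 gives (a). For (e), take one nonzero lag-one coefficient in window $0$ and distinct $\Sigma_k$. For (b)–(d), we may take $p=1$ and then substitute $z^p$ for $z$.

Choose the $6d$ numbers $\gamma_{k,i}^{\pm1}$, $k=0,1,2$, to be distinct. Then $P_0,P_1,P_2$ are pairwise coprime, and

$$w_{k,ij}=\frac{(\Sigma_k)_{ij}}{(1-\gamma_{k,i}z)(z-\gamma_{k,j})}.$$

Start with any invertible $\Sigma_k$ and rescale each by a generic scalar. As $\Sigma_l$ is scaled to infinity, $Q_k\to\pm P_n$, so $Q_k$ is generically coprime to $P_l$, and likewise to $P_n$. As the covariance shared by two of the $Q$'s is scaled to infinity, they tend to two different $P$'s up to sign. This gives (b).

For (c) at a given $k,i,j$, start with $(\Sigma_l)_{ij}=0\ne(\Sigma_n)_{ij}$. This is possible even for $i=j$, since $d\ge2$ and positivity is not required. The zeros of $N_{k,ij}$ then lie among those of $P_lP_n$, which avoid $Z_k$ by (b).

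For (d), take $(\Sigma_0)_{ij}=0$ and the other two entries nonzero. A common zero of $N_{1,ij}$ and $N_{2,ij}$ must be a zero of $P_0$. At these points, $w_{1,ij}$ and $w_{2,ij}$ are finite and nonzero. They differ after generic rescaling, so $N_{0,ij}$ does not vanish there. ∎

**Theorem B2.** *Let $m,d\ge2$ and $md^2>R(2d-1)$. Let $\theta$ be regular, as it is generically on every pattern. Let $h$ be admissible and $\nu$ arbitrary. If a model $(\theta',h',\nu')$ with $m$ change-points, factor $R$ and order at most $p$ agrees with $(\theta,h,\nu)$ on a band, then $\theta'$ is equivalent to $\theta$. No model with a smaller factor, of any order, agrees with it on a band.*

*Proof.* Primes denote objects of the competing model.

*Step 1: the data determine a variety.* Let $\mathcal V$ be the Zariski closure of the image of $(z,u,v)\mapsto(z,\Psi(z,u,v))$. It is irreducible, and by (a) its dimension is $1+R(2d-1)$.

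Suppose a polynomial vanishes on the curve $(e^{-\mathrm i\omega/R},\Delta(\omega))$ over the band. Substituting (A1) and clearing denominators gives a polynomial relation among the functions (3) on an arc. By analyticity, it holds on the whole circle. Admissibility makes this relation identically zero, so the original polynomial vanishes on $\mathcal V$. Thus $\mathcal V$ is the Zariski closure of the data curve.

It follows that the closure of $(e^{-\mathrm i\omega},\Delta(\omega))$ also has dimension $1+R(2d-1)$. A model with factor $R'$ confines this curve to a variety of dimension at most $1+R'(2d-1)$. Hence $R'\ge R$, which proves the last assertion.

For $R'=R$, we obtain $\mathcal V\subset\mathcal V'$. The variety $\mathcal V'$ is irreducible and has no larger dimension, so $\mathcal V=\mathcal V'$.

*Step 2: the variety separates the aliases.* The images of the rigid points contain a dense open subset of $\mathcal V$. So do the images of the points $(z,u',v')$ with nonzero coordinates at which $d\Psi'$ has rank $R(2d-1)$. For all but finitely many $z$, we can therefore choose a smooth point of $\mathcal V$ over $z$ in both images.

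The primed parametrization is a submersion onto $\mathcal V$ there, so it has a local holomorphic section. Fixing $z$, we obtain a holomorphic map $\sigma$ on an open set of rigid points with

$$\Psi=\Psi'\circ\sigma.$$

At corresponding points, $W=W'$ and both differentials have only trivial directions in their kernels. For $y\in W^\perp$, the chain rule gives

$$y\cdot d^2\Psi(\xi,\tilde\xi)=y\cdot d^2\Psi'(d\sigma\,\xi,d\sigma\,\tilde\xi). \tag{B1}$$

Choose $\xi=(a,b)$ with $d\Psi\,\xi=G'_0$. Then $d\sigma\,\xi$ differs by a trivial direction from the direction that rescales $G'_0$. All its components $a'_r,b'_r$ are therefore constant vectors. By (A2) for the primed model, the right side of (B1) vanishes for all $\tilde\xi$ and $y$.

By (A2) for the true model, $a_r^\top\Omega_r(y)=0$ and $\Omega_r(y)b_r=0$ for all $r$ and $y\in W^\perp$. Rigidity forces every $a_r$ and $b_r$ to be constant. Hence

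$$G'_0=\sum_sc_sG_s. \tag{B2}$$

The rank conditions imply that the $G_s$ are linearly independent and that $G'_0\ne0$. The $c_s$ are thus holomorphic and not all zero.

Suppose exactly $j$ of them are nonzero at a point. The derivative of the right side of (B2) in a direction $(a,b)$ is $d\Psi$ applied to $(c_sa_s+\dot c_s\mathbf 1,\ c_sb_s)_s$, where $\dot c_s$ is the derivative of $c_s$. It can vanish only if $a_s$ and $b_s$ are constant whenever $c_s\ne0$. Its rank is therefore at least $j(2d-2)$. The left side has rank at most $2d-1$. Since $d\ge2$, we get $j=1$.

One index $s$ occurs for infinitely many $z$. At those points, $\Phi'_{ij}(z)=g_{ij}\Phi_{ij}(\zeta^sz)$ for a rank-one matrix $g$ with nonzero entries. By (c), $(f_1-f_0)_{ij}\not\equiv0$, so each $g_{ij}$ is given by a rational function of $z$. These identities, and the vanishing of the $2\times2$ minors of $g$, then hold identically. Thus

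$$(f'_k-f'_0)(z)=D(z)\,(f_k-f_0)(\zeta^sz)\,E(z)\qquad(1\le k\le m), \tag{B3}$$

where $D,E$ are invertible diagonal rational matrices and $g_{ij}=D_iE_j$.

*Step 3: the remaining filters are constant.* Rotation of $z$ preserves (b)–(d). In this step only, write $f_k$ for $f_k(\zeta^sz)$. The competing model has order at most $p$, so its forms can be defined with the same degrees.

From $w_l-w_n=w_l(M_n-M_l)w_n$ we have

$$\det(w_l-w_n)=(-1)^d\frac{P_kQ_k}{P_0P_1P_2}.$$

Together with (B3), this gives $P'_kQ'_k=c\,P_kQ_k$ for $k=0,1,2$, with one nonzero rational function $c$. By (b), $c$ has no pole on $\mathbb P^1$, so it is constant. Consequently both $w_k$ and $w'_k$ have poles only in $Z_k$.

For each $k$,

$$g_{ij}=\frac{(w'_l-w'_n)_{ij}}{(w_l-w_n)_{ij}}.$$

At a point of $Z_k$, the numerator has no pole by (b), and the denominator is nonzero by (c). At a point outside $Z_0\cup Z_1\cup Z_2$, no numerator has a pole, and (d) supplies a nonzero denominator. Hence every $g_{ij}$ is constant, and we may take $D,E$ constant.

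By (B3), $w'_k-Dw_kE$ is the same for all $0\le k\le m$. Its poles lie in $Z_0\cap Z_1=\emptyset$. Being homogeneous of negative degree, it is zero.

*Step 4: conclusion.* We have shown that $f'_k(z)=Df_k(\zeta^sz)E$. Both $1/\det f_0$ and $1/\det f'_0$ are invariant under $z\mapsto1/z$. Comparing the coefficients of $z$ and $1/z$, and using (e), gives $\zeta^s=\zeta^{-s}$. Put $\epsilon=\zeta^s=\pm1$.

The spectra have real coefficients, satisfy $f(z)^\top=f(1/z)$, and have positive diagonals on the unit circle. Thus the rank-one matrix $g$ is real and symmetric with positive diagonal. Hence $g_{ij}=C_iC_j$ for nonzero real $C_i$, and $f'_k(z)=Cf_k(\epsilon z)C$. A stable autoregression is determined by its spectrum through the Yule–Walker equations, so $\theta'$ is equivalent to $\theta$. ∎

## Appendix C: Non-identifiability at and below the threshold

**Theorem C1.** *Let $m,d\ge2$ and $md^2\le R(2d-1)$. Let $\theta$ be generic on any pattern, let $h$ be admissible, and suppose $\nu\ge\delta I\,d\omega$ for some $\delta>0$. There is a finite set of frequencies such that the following holds on every band avoiding it. For every $\theta'$ of order at most $p$ sufficiently close to $\theta$, with no restriction on its pattern, there are real summable responses $h'$ and a noise spectrum $\nu'$ for which the two models agree on the band.*

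*Proof.* By Lemma A1, for generic $\theta$ some $md^2\times md^2$ minor of the Jacobian of $\Psi$ in $(u,v)$ is a nonzero polynomial over $\mathbb C(z)$. Along the curve (A1) it is analytic, and by admissibility it is not identically zero. Exclude its finitely many zeros. Take a band avoiding them, and a slightly larger such band containing it in its interior.

On the unit circle, $v=\bar u$ in (A1), and $u\mapsto\Psi(z,u,\bar u)$ is a real map into $m$-tuples of Hermitian matrices. The complexification of its differential is the Jacobian above, so the real differential is onto. Its Moore–Penrose right inverse $L(\omega)$ is smooth on the larger band.

Apply the implicit function theorem, uniformly on that band, to

$$\Psi_{\theta'}\big(z,\ u+Lb,\ \overline{u+Lb}\big)=\Delta(\omega).$$

At $\theta'=\theta$ and $b=0$, the derivative in $b$ is the identity. For $\theta'$ near $\theta$ there is therefore a smooth solution $b(\omega)$, which tends uniformly to zero as $\theta'\to\theta$.

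Multiply the correction $Lb$ by a smooth cutoff that equals one on the original band and is supported inside the larger one. Add it to $H$ on the $R$ arcs $\zeta^re^{-\mathrm i\omega/R}$, and add its conjugate on the conjugate arcs. These $2R$ arcs are disjoint because $0<\omega<\pi$. The resulting $H'$ is smooth and conjugate-symmetric, so its Fourier coefficients $h'$ are real and summable.

On the original band, $S'_k-S'_0=S_k-S_0$ for every $k$. Set

$$\nu'=\nu+(S_0-S'_0)\,d\omega/2\pi.$$

Since $S'_0\to S_0$ uniformly, this is a valid spectral measure for $\theta'$ near $\theta$. All window spectra now agree on the band. ∎

The responses $h'$ may be two-sided. Truncating them and applying a common delay gives causal finite responses that match the spectra to any prescribed accuracy.

## Appendix D: Admissible responses

**Proposition D1.** *Let $h_i(t)=0$ for $t\le t_i$, where $t_i$ is an integer, and otherwise let*

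$$h_i(t)=\sum_{\mu=1}^2c_{i\mu}(t-t_i)^{\alpha_{i\mu}-1}e^{-(t-t_i)/\beta_{i\mu}},\qquad \alpha_{i\mu},\beta_{i\mu}>0.$$

*Suppose each $c_{i1}$ is nonzero, each $\alpha_{i1}$ is irrational, and the $2d$ scales $\beta_{i\mu}$ are distinct. Then $h$ is admissible for every $R$.*

*Proof.* We have $H_i(z)=z^{t_i}\sum_\mu c_{i\mu}\operatorname{Li}_{1-\alpha_{i\mu}}(ze^{-1/\beta_{i\mu}})$. The polylogarithm is holomorphic off $[1,\infty)$ and continues across $(1,\infty)$ from either side. Near $w=1$,

$$\operatorname{Li}_{1-\alpha}(w)=\Gamma(\alpha)(-\log w)^{-\alpha}+\text{a holomorphic function}$$

(Olver et al., 2010, Eq. 25.12.12). The functions (3) are thus holomorphic on a connected, radially slit domain containing the unit circle. Any polynomial relation extends to that domain.

Let $\chi$ be one of the transfer functions in (3), and let $x=\zeta^{-r}e^{\pm1/\beta_{i1}}$ be the branch point of its first term. All the other functions extend holomorphically from a half-disc at $x$ to a full disc. Continuation around $x$ gives infinitely many distinct values of $\chi$, because $\alpha_{i1}$ is irrational.

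View the relation as a polynomial in $\chi$. It has infinitely many roots, so each coefficient vanishes. Each coefficient is a relation among fewer transfer functions. Induction shows that the relation is zero. ∎

**Corollary D2.** *The equivalence assertion of Theorem B2 also holds for every sufficiently long truncation of an admissible $h$.*

*Proof.* By Bézout's inequality, the degree of $\mathcal V'$ is bounded in terms of $d,m,p,R$. An irreducible variety is the common zero set of polynomials of degree at most its own degree (Heintz, 1983). To obtain $\mathcal V\subset\mathcal V'$ in Step 1, it therefore suffices that the monomials in (3) up to a fixed degree be linearly independent on the circle. This persists under small $\ell^1$ perturbations, and truncated responses have analytic transfer functions. The other steps do not use $h$. ∎

## Appendix E: Consistency of the estimator

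**Theorem E1.** *Assume the hypotheses of Theorem B2. Let the innovations be independent and Gaussian, and extend the first and last windows to infinite time. Suppose the sample autocovariances of $\eta$ converge in probability to their population values, and the candidate set in (4) contains the true model. Then the estimated change-point fractions and all estimated window, average and cumulative Granger causalities converge in probability to their true values.*

*Proof.* Couple $X$ in each window to the stationary solution driven by the same innovations in that window. Their difference decays geometrically in $L^2$ from the start of the window. Second moments are uniformly bounded and $h$ is summable. Replacing the recorded signal by its stationary version in each window therefore changes $J_T(\cdot,\ell)$ by $o_P(1)$, uniformly in $s$.

The stationary signal is Gaussian with summable covariances. Its sample autocovariances converge, and its averaged cross-products with $\eta$ have variance $O(1/T)$. Hence $J_T(s,\ell)$ converges in probability to the true $J(s,\ell)$. By polarization, each entry is a difference of nondecreasing functions of $s$ with continuous limits, so convergence is uniform in $s$.

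The map from candidates to $J'$ is continuous in the metric (4), with the $\ell^1$ topology on responses and the weak topology on noise spectra. By compactness, minimizers approach the set $\{J'=J\}$ in probability.

Admissibility and condition (e) imply that the true window spectra are distinct. Thus $J$ changes slope, at some lag, at each of the $m$ true change-points. A candidate with $J'=J$ must have the same change-points and the same window spectra. By Theorem B2, its neural model is equivalent to the true one.

Finally, prediction error variances are continuous in $\theta$. Indeed, spectral bounds $(1-\delta)f\le f'\le(1+\delta)f$ on the unit circle give the same bounds on every prediction error variance. The Granger causalities therefore converge. ∎
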